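# Stability of the Subdifferential Characterizations of Quasiconvex and Pseudoconvex Functions: Dimension-Free Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasiconvexity of a lower semicontinuous function on a Banach space is characterized by Aussel's mixed property, and also by the quasimonotonicity of its subdifferential. We prove quantitative forms of both results, in which the test $\langle x^*,y-x\rangle>0$ is replaced by $\langle x^*,y-x\rangle>\varepsilon\|x^*\|$. The subdifferential is only required to satisfy a fuzzy minimum rule, as the Clarke–Rockafellar subdifferential does on every Banach space. The relaxed mixed property forces the convex hull of each strict sublevel set to lie within distance $\varepsilon$ of that set, and this constant is optimal over all Banach spaces. For the Fréchet subdifferential on an Asplund space, a refined form of this estimate is equivalent to the relaxed property. Relaxed quasimonotonicity gives the bound $\varepsilon(5+19\log^+(D/\varepsilon))$ for the convex hulls of subsets of diameter at most $D$. Its order, as $D/\varepsilon\to\infty$, is attained by a smooth function in every Banach space of dimension at least two. For radially continuous functions, we also obtain a quantitative form of the relation between pseudoconvexity and quasiconvexity.

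**Key Words.** Nonsmooth analysis, quasiconvexity, pseudoconvexity, mixed property, quasimonotonicity, stability.

## 1. Preliminaries

Aussel (Ref. 1, Theorem 2.1) proved that a lower semicontinuous (l.s.c.) function $f$, on a Banach space with a suitably smooth renorm, is quasiconvex if and only if

$$(Q_s)\qquad x^*\in\partial f(x),\ \ \langle x^*,y-x\rangle>0\ \Longrightarrow\ f(z)\le f(y),\quad\forall z\in[x,y].$$

From this he deduced the characterization of quasiconvexity by the quasimonotonicity of $\partial f$, which goes back to Refs. 2–4. For radially continuous functions, he also showed that pseudoconvexity amounts to quasiconvexity together with the global minimality of critical points (Ref. 1, Theorem 4.1). Related results are in Penot and Quang (Ref. 5). Later work treats the Fréchet subdifferential on Asplund spaces and robust quasiconvexity (Ref. 6), as well as strong quasiconvexity (Ref. 7).

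These criteria give no information once the first-order condition is violated, however slightly. Our purpose is to determine what survives when the condition is imposed only for

$$\langle x^*,y-x\rangle>\varepsilon\|x^*\|,$$

that is, only when $y$ lies at distance more than $\varepsilon$ from the half-space $\{u:\langle x^*,u-x\rangle\le0\}$. We measure the conclusion by the distance from the convex hull of a sublevel set to the set itself. The two characterizations of quasiconvexity then behave differently. The mixed property is stable with error $\varepsilon$ (Theorem 2.1). Quasimonotonicity is stable with an error of order $\varepsilon\log(D/\varepsilon)$ at scale $D\gg\varepsilon$, and no better (Theorem 2.2 and Proposition 3.2).

Subdifferential criteria for approximate convexity, with errors in the values of the function, appear in Refs. 8–9. Sets which are approximately convex along segments are studied in Ref. 10. We know of no earlier estimate of the present kind for the mixed property or for quasimonotonicity.

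In what follows, $X$ is a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is l.s.c. For $\mu\in\mathbb R$, we put

$$S_\mu=\{x\in X: f(x)<\mu\},\qquad d_\mu(x)=\operatorname{dist}(x,S_\mu).$$

We write $t^+=\max\{t,0\}$ and $\log^+t=(\log t)^+$. The function $f$ is radially continuous if its restriction to each line is continuous. A subdifferential $\partial$ assigns to each l.s.c. $f$ and each $x$ a set $\partial f(x)\subset X^*$, which is empty if $f(x)=+\infty$. The subdifferential of convex analysis is denoted by $\partial^c$.

**Definition 1.1.** A subdifferential $\partial$ is *admissible* on $X$ if it satisfies the following fuzzy minimum rule. Let $f$ be l.s.c., let $g:X\to\mathbb R$ be convex and Lipschitz, and let $f+g$ have a finite local minimum at $\bar x$. Then, for every $\eta>0$, there exist points $x,u$ within $\eta$ of $\bar x$, and $x^*\in\partial f(x)$, $u^*\in\partial^cg(u)$, such that

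$$|f(x)-f(\bar x)|<\eta,\qquad \|x^*+u^*\|<\eta .$$

This rule takes the place of the axioms and the renorming hypothesis of Ref. 1. The following standard facts show that it covers each of the subdifferentials listed there.

**Proposition 1.1.** The following subdifferentials are admissible:

(a) the Clarke–Rockafellar subdifferential $\partial^{CR}$, on any Banach space;

(b) the Fréchet subdifferential $\partial^F$, on any Asplund space;

(c) the lower Dini, upper Dini, lower Hadamard, Fréchet and Lipschitz smooth subdifferentials, on any space with a $\partial$-smooth renorm in the sense of Ref. 1.

**Proof.** Assertion (a) follows from the exact sum rule with one Lipschitz summand (Ref. 11, Section 2.9). Assertion (b) is Fabian's fuzzy sum rule (Ref. 12, Theorem 2.33).

For (c), let $|\cdot|$ be the $\partial$-smooth norm. Consider the convex functions $\Delta=\sum_j\mu_j|\cdot-v_j|^2$, where $\mu_j\ge0$, $\sum\mu_j=1$ and $(v_j)$ converges. By hypothesis, $\partial(-\Delta)$ is everywhere nonempty. Hence $\Delta$ is Gâteaux differentiable and $-\nabla\Delta\in\partial(-\Delta)$. By the definitions of the five subdifferentials, if $\Theta$ is a positive combination of such functions and $f+\Theta$ has a finite local minimum at $x$, then $-\nabla\Theta(x)\in\partial f(x)$.

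Let $\bar x$ minimize $f+g$ on a closed ball $B$ centered at $\bar x$. On $B\times X$, put

$$F_k(x,u)=f(x)+g(u)+k|x-u|^2+|u-\bar x|^2 .$$

The Borwein–Preiss principle (Ref. 13) gives $(x_k,u_k)$, with $F_k(x_k,u_k)\le F_k(\bar x,\bar x)+1/k$, which minimizes $F_k(x,u)+\Theta_k(x)+\Theta_k'(u)$. Here, the perturbations are of the above form, and their derivatives at $x_k$ and $u_k$ tend to $0$. If $\ell$ is a Lipschitz constant of $g$ for $|\cdot|$, then

$$k|x_k-u_k|^2-\ell|x_k-u_k|+|u_k-\bar x|^2\le 1/k .$$

Thus $x_k,u_k\to\bar x$. The bound on $F_k(x_k,u_k)$ and lower semicontinuity then give $f(x_k)\to f(\bar x)$. Let $w_k$ be the derivative of $k|\cdot|^2$ at $x_k-u_k$. Minimality in each variable yields $-w_k+o(1)\in\partial f(x_k)$ and $w_k+o(1)\in\partial^cg(u_k)$. $\square$

From now on, $\partial$ is admissible. In the rest of this section, $S=S_\mu$ is nonempty and $d=d_\mu$. The next lemma is a variant of the known representation of normals to a sublevel set by multiples of nearby subgradients (see Ref. 14, Section 3.3).

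**Lemma 1.1.** Let $g$ be convex and Lipschitz, let $\alpha>0$, and let $\bar x\in\operatorname{cl}S$ minimize $g+\alpha\|\cdot-\bar x\|$ on $\operatorname{cl}S$. For every $\rho>0$, there exist $x\in S$ and $u\in X$ within $\rho$ of $\bar x$, a positive multiple $n$ of an element of $\partial f(x)$, and $u^*\in\partial^cg(u)$, such that $\|n+u^*\|\le3\alpha$.

**Proof.** Put $h=g-g(\bar x)+2\alpha\|\cdot-\bar x\|$. Then $h(\bar x)=0$, and $h(x)\ge\alpha\|x-\bar x\|$ on $S$. Decreasing $\rho$, we may assume that $f\ge-M$ and $h\ge-M$ on the closed ball $B$ of center $\bar x$ and radius $\rho$, for some $M>|\mu|$.

Let $r=\alpha\rho/4$. Choose $x_0\in S\cap B$ with $h(x_0)<r$. Then choose $\kappa>0$ with $f(x_0)+\kappa h(x_0)<\mu-\kappa M$, and $K>(\mu+M)/r$. The function

$$G=\kappa h+K(h-r)^+$$

is convex and Lipschitz. If $x\in B$ and $(f+G)(x)\le(f+G)(x_0)$, then

$$f(x)+K(h(x)-r)^+<\mu .$$

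Such a point therefore belongs to $S$ and satisfies $h(x)<2r$, whence $\|x-\bar x\|<\rho/2$.

By Ekeland's principle, one of these points, say $x_1$, minimizes $f+G+(\kappa\alpha/2)\|\cdot-x_1\|$ on $B$. It is interior to $B$. Definition 1.1 and the convex sum rule give $x\in S$ and $u$, both within $\rho$ of $\bar x$, together with $x^*\in\partial f(x)$ and $v^*\in\partial^cG(u)$ such that $\|x^*+v^*\|\le\kappa\alpha$. By convex calculus,

$$v^*=k(u^*+e^*),\qquad k\in[\kappa,\kappa+K],\quad u^*\in\partial^cg(u),\quad\|e^*\|\le2\alpha .$$

It suffices to take $n=x^*/k$. $\square$

**Definition 1.2.** Let $p\in X$ and $\eta>0$. An *$\eta$-contact at $p$* is a pair $(x,n)\in S\times X^*$ such that $n$ is either zero or a positive multiple of an element of $\partial f(x)$, and

$$\|n\|\le1,\qquad\|p-x\|<d(p)+\eta,\qquad\langle n,p-x\rangle>d(p)-\eta .$$

Contacts control the upper Dini derivative

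$$d^+(p;v)=\limsup_{t\searrow0}\,[d(p+tv)-d(p)]/t .$$

The following result plays the role that the mean-value inequality has in Ref. 1.

**Proposition 1.2.** For all $p,v\in X$ and $\eta>0$, there exists an $\eta$-contact $(x,n)$ at $p$ such that

$$\langle n,v\rangle>d^+(p;v)-\eta .$$

If $f$ is radially continuous, one can require in addition that $n=0$ or $f(x)>\mu-\eta$.

**Proof.** Choose $\sigma$ with $d^+(p;v)-\eta/2<\sigma<d^+(p;v)$. Then choose $\tau>0$ with

$$\tau(\|v\|+|\sigma|)<\eta/4,\qquad\gamma:=d(p+\tau v)-\sigma\tau-d(p)>0 .$$

The function

$$g(x)=\min_{0\le s\le\tau}\big(\|p+sv-x\|-\sigma s\big)$$

is convex, $1$-Lipschitz and bounded below, and $\inf_Sg\le d(p)$.

Let $0<\alpha<\gamma/3$. Ekeland's principle gives $\bar x\in\operatorname{cl}S$, with $g(\bar x)\le d(p)+\alpha$, which minimizes $g+\alpha\|\cdot-\bar x\|$ on $\operatorname{cl}S$. Lemma 1.1, with $\rho\le\alpha$, provides $x\in S$ and $u$ within $\alpha$ of $\bar x$, a positive multiple $n_0$ of an element of $\partial f(x)$, and $w\in-\partial^cg(u)$ with $\|n_0-w\|\le3\alpha$. Note that $\|w\|\le1$ and $g(u)\le d(p)+2\alpha$.

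Let $s$ attain the minimum defining $g(u)$, and put $c=p+sv-u$. If $s=\tau$, then $d(u)\le\alpha$ gives

$$g(u)\ge d(p+\tau v)-\alpha-\sigma\tau=d(p)+\gamma-\alpha,$$

which is impossible. So $s<\tau$. For all $x'\in X$ and $s'\in[0,\tau]$, the subgradient inequality gives

$$\|p+s'v-x'\|-\sigma s'\ \ge\ \|c\|-\sigma s-\langle w,x'-u\rangle .$$

Taking first $(s',x')=(\tau,u+(\tau-s)v)$ and then $(s',x')=(s,p+sv)$, we obtain

$$\langle w,v\rangle\ge\sigma,\qquad\langle w,c\rangle\ge\|c\| .$$

Moreover,

$$\|c\|=g(u)+\sigma s\le d(p)+2\alpha+\eta/4,\qquad\|(p-x)-c\|\le2\alpha+\eta/4 .$$

Since $\|p-x\|\ge d(p)$, it follows that

$$\|p-x\|\le d(p)+4\alpha+\eta/2,\qquad\langle w,p-x\rangle\ge d(p)-4\alpha-\eta/2 .$$

Put $n=n_0/(1+3\alpha)$. Then $\|n\|\le1$ and $\|n-w\|\le6\alpha$. For $\alpha$ small enough, $(x,n)$ has the required properties.

Assume now that $f$ is radially continuous. Lower semicontinuity gives $f(\bar x)\le\mu$. If $f(\bar x)=\mu$, take $\rho$ so small that $f>\mu-\eta$ within distance $\rho$ of $\bar x$. If $f(\bar x)<\mu$, then $S$ contains an initial segment of every ray issuing from $\bar x$. Hence $\bar x$ minimizes the convex function $g+\alpha\|\cdot-\bar x\|$ on all of $X$, and some $w\in-\partial^cg(\bar x)$ has $\|w\|\le\alpha$. The argument above then applies with $x=u=\bar x$ and $n_0=0$. $\square$

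## 2. Two Stable Characterizations of Quasiconvexity

We first relax the definition of quasiconvexity and the mixed property. Let $\varepsilon\ge0$. We say that $f$ is *quasiconvex with tolerance $\varepsilon$* if, for every $\mu\in\mathbb R$,

$$d_\mu\big((1-t)x+ty\big)\le t\varepsilon,\qquad\forall x,y\in S_\mu,\ \forall t\in[0,1].$$

The corresponding mixed property is the following: whenever $x^*\in\partial f(x)$ and $y\in X$,

$$(Q_s^\varepsilon)\qquad\langle x^*,y-x\rangle>\varepsilon\|x^*\|\ \Longrightarrow\ d_\mu\big((1-t)x+ty\big)\le t\varepsilon,\quad\forall t\in[0,1],\ \forall\mu>f(y).$$

Since $\operatorname{cl}S_\mu\subset\{f\le\mu\}$, these notions reduce for $\varepsilon=0$ to quasiconvexity and to $(Q_s)$. For $\varepsilon>0$, both sides of $(Q_s)$ are relaxed. In particular, $(Q_s^\varepsilon)$ holds if $\langle x^*,y-x\rangle>\varepsilon\|x^*\|$ always implies that $f\le f(y)$ on $[x,y]$.

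For converse implications, the subdifferential must not be too large. With $\partial^{D+}$ denoting the upper Dini subdifferential, we use the following assumption.

**(H$_\varepsilon$)** Either $\partial\subset\partial^F$, or else $\varepsilon=0$ and one of the inclusions $\partial\subset\partial^{CR}$, $\partial\subset\partial^{D+}$ holds.

**Theorem 2.1.** Let $\partial$ be admissible on the Banach space $X$, let $f$ be l.s.c., and let $\varepsilon\ge0$. Consider the following assertions:

(i) $f$ is quasiconvex with tolerance $\varepsilon$;

(ii) $f$ satisfies $(Q_s^\varepsilon)$;

(iii) for every $\mu$ and every convex combination $z=\sum_{i=1}^m\lambda_iy_i$ of points of $S_\mu$,

$$d_\mu(z)\le(1-\max_i\lambda_i)\,\varepsilon .$$

Then (ii) $\Rightarrow$ (i) $\Leftrightarrow$ (iii). Under (H$_\varepsilon$), the three assertions are equivalent.

**Proof.** (ii) $\Rightarrow$ (i). Fix $\mu$ and $a,y\in S_\mu$, and write $d=d_\mu$. For $s\in\,]0,1]$, put

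$$p(s)=y+s(a-y),\qquad\varphi(s)=d(p(s)),\qquad\psi(s)=[\varphi(s)-\varepsilon]/s .$$

We have to show that $\varphi(s)\le(1-s)\varepsilon$, that is, $\psi(s)\le\psi(1)=-\varepsilon$.

Suppose that $\psi(s_0)>\psi(1)$. The function $\psi$ is Lipschitz on $[s_0,1]$. Integrating $\psi'$ from the last point at which $\psi$ equals $\psi(s_0)$ up to $1$, we find $s\in\,]s_0,1[$ at which $\psi$ is differentiable and

$$\psi(s)<\psi(s_0),\qquad\psi'(s)<0 .$$

The second inequality means that $\varphi(s)-s\varphi'(s)>\varepsilon$.

Apply Proposition 1.2 at $p=p(s)$ with $v=y-p$, for which $d^+(p;v)=-s\varphi'(s)$. For every small $\eta>0$, we get an $\eta$-contact $(x,n)$ at $p$ such that

$$\langle n,y-x\rangle=\langle n,p-x\rangle+\langle n,v\rangle>\varphi(s)-s\varphi'(s)-2\eta>\varepsilon\ge\varepsilon\|n\| .\tag{1}$$

Thus $n\ne0$, and $(Q_s^\varepsilon)$ applies to $x$ and $y$. With $t=1-s_0/s$, we have $p(s_0)=(1-t)p+ty$. Therefore

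$$\varphi(s_0)\le d\big((1-t)x+ty\big)+(1-t)\|p-x\|\le t\varepsilon+(1-t)(\varphi(s)+\eta).$$

Letting $\eta\to0$ gives $\psi(s_0)\le\psi(s)$, a contradiction.

(i) $\Leftrightarrow$ (iii). Assume (i), and let $p\in X$ and $x,y\in S_\mu$. Then $d_\mu((1-t)p+ty)\le(1-t)\|p-x\|+t\varepsilon$. Taking the infimum over $x$, we get

$$d_\mu\big((1-t)p+ty\big)-\varepsilon\le(1-t)\,[d_\mu(p)-\varepsilon].$$

Start from a point $y_i$ of largest weight and add the other points one at a time. The factors $1-t$ have product $\lambda_i$, so $d_\mu(z)-\varepsilon\le-\lambda_i\varepsilon$. This proves (iii). Conversely, (iii) with $m=2$ implies (i).

(i) $\Rightarrow$ (ii). *Case $\partial\subset\partial^F$.* Let $x^*\in\partial f(x)$, and suppose that $f(y)\le f(x)$. For $t\in\,]0,1]$, assertion (i) at the level $f(x)+t^2$ gives a point $u_t$ with

$$f(u_t)<f(x)+t^2,\qquad\|u_t-x-t(y-x)\|\le t\varepsilon+t^2 .$$

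By the definition of a Fréchet subgradient,

$$t^2>\langle x^*,u_t-x\rangle-o(t)\ge t\big(\langle x^*,y-x\rangle-\varepsilon\|x^*\|\big)-o(t).$$

Hence $\langle x^*,y-x\rangle\le\varepsilon\|x^*\|$. The premise of $(Q_s^\varepsilon)$ therefore forces $f(x)<f(y)$. Then $x,y\in S_\mu$ for every $\mu>f(y)$, and (i) gives the conclusion.

*Case $\varepsilon=0$, with $\partial\subset\partial^{CR}$ or $\partial\subset\partial^{D+}$.* This is the implication from quasiconvexity to $(Q_s)$ in Ref. 1, Theorem 2.1. Its proof uses only the definitions of these two subdifferentials and needs no renorming. $\square$

Taking $t=0$, we see that $(Q_s^\varepsilon)$ implies

$$(Q^\varepsilon)\qquad x^*\in\partial f(x),\ \ \langle x^*,y-x\rangle>\varepsilon\|x^*\|\ \Longrightarrow\ f(x)\le f(y).$$

For radially continuous functions, this weaker property is enough. The case $\varepsilon=0$ corresponds to Ref. 1, Proposition 2.1.

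**Proposition 2.1.** Let $\partial$ be admissible. Every l.s.c., radially continuous function satisfying $(Q^\varepsilon)$ is quasiconvex with tolerance $\varepsilon$.

**Proof.** Follow the proof of (ii) $\Rightarrow$ (i) up to (1), using the last assertion of Proposition 1.2 and taking $\eta<\mu-f(y)$. Since $n\neq0$, we have $f(x)>\mu-\eta>f(y)$. Together with (1), this contradicts $(Q^\varepsilon)$. $\square$

We turn to the second characterization, in which the values of $f$ do not appear. We say that $\partial f$ is *quasimonotone with tolerance $\varepsilon$* if, for all $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$,

$$\langle x^*,y-x\rangle>\varepsilon\|x^*\|\ \Longrightarrow\ \langle y^*,x-y\rangle\le\varepsilon\|y^*\| .$$

The proof of (i) $\Rightarrow$ (ii) shows that $\partial^Ff$ has this property whenever $f$ is quasiconvex with tolerance $\varepsilon$. For $\varepsilon>0$, the converse is false (Proposition 3.2), but the following estimate holds.

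**Theorem 2.2.** Let $\partial$ be admissible on the Banach space $X$, let $f$ be l.s.c., and let $\partial f$ be quasimonotone with tolerance $\varepsilon>0$. If $A\subset S_\mu$ has diameter at most $D$, where $0<D<\infty$, then

$$d_\mu(z)\le\varepsilon\big(5+19\log^+(D/\varepsilon)\big),\qquad\forall z\in\operatorname{conv}A .$$

Letting $\varepsilon\to0$, one recovers the fact that a l.s.c. function with quasimonotone subdifferential is quasiconvex.

An estimate along segments would not suffice to prove Theorem 2.2. Indeed, Dilworth, Howard and Roberts (Ref. 10, Theorem 7.1) construct, for every $D>0$, a subset of a Banach space with the following properties: its diameter is $D$, all its chords stay within distance $1$ of it, and its Hausdorff distance to its convex hull is $D$. We shall therefore use quasimonotonicity twice, first along segments and then between two independent random points of $\operatorname{conv}A$.

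In the next two lemmas, $\partial$, $f$ and $\varepsilon$ are as in Theorem 2.2, $S_\mu\neq\emptyset$, and $d=d_\mu$.

**Lemma 2.1.** If $(x,n)$ and $(x',n')$ are $\eta$-contacts at $p$ and $p'$, respectively, then

$$\min\big\{d(p)+\langle n,p'-p\rangle-d(p'),\ \ d(p')+\langle n',p-p'\rangle-d(p)\big\}\le\varepsilon+2\eta .$$

**Proof.** We have

$$\begin{aligned}\langle n,x'-x\rangle&=\langle n,p-x\rangle+\langle n,p'-p\rangle+\langle n,x'-p'\rangle\\&>d(p)+\langle n,p'-p\rangle-d(p')-2\eta,\end{aligned}$$

and symmetrically for $n'$. If the assertion failed, then $\langle n,x'-x\rangle>\varepsilon\ge\varepsilon\|n\|$ and $\langle n',x-x'\rangle>\varepsilon\ge\varepsilon\|n'\|$. Both functionals would be positive multiples of subgradients, contrary to the hypothesis on $\partial f$. $\square$

**Lemma 2.2.** For $a,b\in X$, put $\chi(s)=d((1-s)a+sb)-(1-s)d(a)-s\,d(b)$. Then

$$\int_0^1\chi(s)^+\,ds\le\varepsilon .$$

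**Proof.** Let $0<s<t<1$ be points of differentiability of $\chi$, and let $p,p'$ be the corresponding points of $[a,b]$. Apply Proposition 1.2 at $p$ in the direction $p'-p$, and at $p'$ in the direction $p-p'$. Use Lemma 2.1 and let $\eta\to0$. The affine part of $\chi$ cancels, and we obtain

$$\min\big\{\chi(s)+(t-s)\chi'(s)-\chi(t),\ \ \chi(t)-(t-s)\chi'(t)-\chi(s)\big\}\le\varepsilon .\tag{2}$$

We may assume that $M=\max_{[0,1]}\chi>0$. For $0<\ell<M$, let $s(\ell)$ and $t(\ell)$ be the smallest and largest points of $\{\chi\ge\ell\}$ in $[0,1]$. Then $0<s(\ell)<t(\ell)<1$, and $\chi=\ell$ at both points. Put $\omega(\ell)=t(\ell)-s(\ell)$.

The function $s(\cdot)$ is increasing and $t(\cdot)$ is decreasing, so both are differentiable almost everywhere. The Lipschitz function $\chi$ maps the null set where it is not differentiable onto a null set. Hence, for almost every $\ell$, the chain rule gives

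$$\chi'(s(\ell))\,s'(\ell)=1=\chi'(t(\ell))\,t'(\ell).$$

In particular, $\chi'(s(\ell))>0>\chi'(t(\ell))$. By (2), the smaller of $\chi'(s(\ell))$ and $-\chi'(t(\ell))$ is at most $\varepsilon/\omega(\ell)$. Consequently,

$$-\omega'(\ell)=s'(\ell)-t'(\ell)\ge\omega(\ell)/\varepsilon\quad\text{a.e.}$$

The increment of the nonincreasing function $\log\omega$ over an interval is at most the integral of its derivative. As $\omega\le1$, we get $\omega(\ell)\le e^{-\ell/\varepsilon}$. Finally,

$$\int_0^1\chi^+\le\int_0^M\omega(\ell)\,d\ell\le\varepsilon .\qquad\square$$

The device of following both endpoints of a level interval is also used by Bao and Nam (Ref. 7, Lemma 3.1), for strong quasiconvexity.

**Proof of Theorem 2.2.** Write $z=\sum_{i=1}^m\lambda_iy_i$ as a convex combination of points of $A$. Since $d(z)\le D$, we may assume that $D>\varepsilon$.

Let $\xi_1,\xi_2,\dots$ be independent random vectors, each equal to $y_i$ with probability $\lambda_i$. By an *average* we mean a random vector

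$$Y=\sum_{j=1}^Nc_j\xi_j,$$

with deterministic weights $c_j\ge0$ of sum $1$. We put $\nu(Y)=(\sum_jc_j^2)^{1/2}$. An average takes finitely many values, all in $\operatorname{conv}A$, and $\mathbb EY=z$.

We shall use the following form of the Efron–Stein inequality (Ref. 15, Corollary 3.2). If a function of independent variables changes by at most $\delta_j$ when only the $j$th variable is changed, then its variance is at most $\frac14\sum_j\delta_j^2$. Thus, for every $1$-Lipschitz $F:X\to\mathbb R$,

$$\operatorname{Var}F(Y)\le D^2\nu(Y)^2/4 .\tag{3}$$

*Step 1. For every integer $k\ge0$, there is an average $Y$ such that*

$$\nu(Y)^2\le(5/8)^k,\qquad\mathbb E\,d(Y)\le2k\varepsilon .\tag{4}$$

For $k=0$, take $Y=\xi_1$. Let $Y$ satisfy (4), and let $Y'$ be an independent copy of $Y$. By Lemma 2.2,

$$\int_0^1\mathbb E\big[d((1-s)Y+sY')-(1-s)d(Y)-s\,d(Y')\big]^+ds\le\varepsilon .$$

So the integrand is at most $2\varepsilon$ for some $s\in[1/4,3/4]$. For this $s$, the average $Z=(1-s)Y+sY'$ satisfies

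$$\mathbb E\,d(Z)\le\mathbb E\,d(Y)+2\varepsilon,\qquad\nu(Z)^2=\big((1-s)^2+s^2\big)\nu(Y)^2\le(5/8)\,\nu(Y)^2 .$$

This proves (4) by induction.

*Step 2. Every average $Y$, with $\nu=\nu(Y)$, satisfies*

$$d(z)\le\mathbb E\,d(Y)+\varepsilon\big(1+\log(D/\varepsilon)\big)+2^{1/4}D\sqrt\nu .\tag{5}$$

For each value $y$ of $Y$, the function $t\mapsto d(z+t(y-z))$ is $D$-Lipschitz. Fix $t\in\,]0,1[$ at which these finitely many functions are all differentiable, and denote their derivatives by $-b(y)$. Thus $b(y)\le D$. Put

$$p_y=z+t(y-z),\qquad F(y)=d(z+t(y-z))/t .$$

The formula for $F$ defines a $1$-Lipschitz function on $X$.

Let $\eta>0$. Since $d^+(p_y;z-p_y)=t\,b(y)$, Proposition 1.2 gives, for each value $y$, an $\eta$-contact $(x_y,n_y)$ at $p_y$ with $\langle n_y,z-p_y\rangle>t\,b(y)-\eta$. For any two values $y,y'$, it follows that

$$d(p_y)+\langle n_y,p_{y'}-p_y\rangle-d(p_{y'})>t\big[b(y)+F(y)-F(y')+\langle n_y,y'-z\rangle\big]-\eta .$$

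Let $Y'$ be an independent copy of $Y$. Lemma 2.1 yields

$$\min\{b(Y),b(Y')\}\le(\varepsilon+3\eta)/t+R,\tag{6}$$

where

$$R=|F(Y)-F(Y')|+\max\big\{|\langle n_Y,Y'-z\rangle|,\ |\langle n_{Y'},Y-z\rangle|\big\}.$$

By (3), $\mathbb E|F(Y)-F(Y')|^2\le D^2\nu^2/2$. Conditionally on $Y$, the functional $n_Y$ is fixed and has norm at most $1$, and $\langle n_Y,Y'-z\rangle$ has mean zero. So (3) also gives

$$\mathbb E\langle n_Y,Y'-z\rangle^2\le D^2\nu^2/4,$$

and the same holds with $Y$ and $Y'$ interchanged. Each of the two terms of $R$ therefore has second moment at most $D^2\nu^2/2$. Hence $\mathbb ER\le\sqrt2\,D\nu$.

Put $\beta=(b(Y)-\varepsilon/t)^+$ and $\beta'=(b(Y')-\varepsilon/t)^+$. These variables are independent, identically distributed, and take values in $[0,D]$. By (6),

$$(\mathbb E\beta)^2=\mathbb E(\beta\beta')\le D\,\mathbb E\min\{\beta,\beta'\}\le D\big(\sqrt2\,D\nu+3\eta/t\big).$$

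Since $\beta$ does not depend on $\eta$, we conclude that $\mathbb E\beta\le2^{1/4}D\sqrt\nu$.

The Lipschitz function $\Phi(t)=\mathbb E\,d(z+t(Y-z))$ thus satisfies, for almost every $t\in\,]0,1[$,

$$-\Phi'(t)=\mathbb E\,b(Y)\le\min\{D,\varepsilon/t\}+2^{1/4}D\sqrt\nu .$$

As $\Phi(0)=d(z)$ and $\Phi(1)=\mathbb E\,d(Y)$, integration over $[0,1]$ gives (5).

*Step 3. Conclusion.* Put $L=\log(D/\varepsilon)$ and $k=\lceil4L/\log(8/5)\rceil$, so that $k\le9L+1$. The average given by Step 1 satisfies $\sqrt\nu\le(5/8)^{k/4}\le\varepsilon/D$. By (4) and (5),

$$d(z)\le\varepsilon\big(2k+1+L+2^{1/4}\big)\le\varepsilon(5+19L).\qquad\square$$

The use of random averages goes back to Maurey (Ref. 16). In his method, a hypothesis on the type of the space makes $Y$ close to $z$ in norm. Here $Y$ may remain far from $z$. Only the scalar quantities in $R$ have to concentrate, and this is why the constants do not depend on $X$.

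Both theorems can be read as approximation results for the function itself.

**Corollary 2.1.** Let $\partial$ be admissible and let $f$ be l.s.c. Assume one of the following:

(a) $f$ satisfies $(Q_s^\varepsilon)$, and $\delta=\varepsilon$;

(b) $\partial f$ is quasimonotone with tolerance $\varepsilon>0$, $\operatorname{dom}f$ has diameter at most $D<\infty$, and $\delta=\varepsilon(5+19\log^+(D/\varepsilon))$.

Then there is a l.s.c. quasiconvex function $q:X\to[-\infty,+\infty]$ such that

$$\inf_{\|u-z\|<r}f(u)\le q(z)\le f(z),\qquad\forall z\in X,\ \forall r>\delta .$$

In particular, if $f$ is $K$-Lipschitz on its domain, then $0\le f-q\le K\delta$ there.

**Proof.** Put $q(z)=\inf\{\mu:z\in\operatorname{cl}\operatorname{conv}S_\mu\}$. Then $q\le f$, and the sets $\{q\le\lambda\}=\bigcap_{\mu>\lambda}\operatorname{cl}\operatorname{conv}S_\mu$ are closed and convex. If $q(z)<\mu$, then $d_\mu(z)\le\delta<r$, by Theorem 2.1 or Theorem 2.2. Hence $f(u)<\mu$ for some $u$ with $\|u-z\|<r$. $\square$

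## 3. Optimality of the Estimates

We begin with the constant in Theorem 2.1.

**Proposition 3.1.** For every $\varepsilon>0$ and $m\ge2$, there is a l.s.c. function on $\ell_1^m$ which satisfies $(Q_s^\varepsilon)$ for every subdifferential, and for which equality holds in Theorem 2.1(iii) with $\lambda_1=\dots=\lambda_m=1/m$.

**Proof.** Let $f=0$ at the points $y_i=(\varepsilon/2)e_i$, where $(e_i)$ is the canonical basis, and $f=+\infty$ elsewhere. The domain has diameter $\varepsilon$. So the premise of $(Q_s^\varepsilon)$ can hold only if $f(y)=+\infty$, and then the conclusion is void. The barycenter of the $y_i$ is at distance $(1-1/m)\varepsilon$ from each of them. $\square$

The logarithm in Theorem 2.2 is not caused by nonsmoothness or by high dimension.

**Proposition 3.2.** Let $X$ be a Banach space of dimension at least $2$, and let $\varepsilon>0$. There is a Lipschitz $C^\infty$ function $f:X\to[0,1]$ whose derivative is quasimonotone with tolerance $\varepsilon$, and which has the following property. For every $D>0$, there are $y_+,y_-\in S_1$ with $\|y_+-y_-\|=D$ and

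$$d_1\Big(\frac{y_++y_-}2\Big)\ge\frac29\,\varepsilon\log\frac D{2\varepsilon}.$$

In particular, $f$ is not quasiconvex with any finite tolerance.

**Proof.** An Auerbach basis of a two-dimensional subspace and the Hahn–Banach theorem give unit vectors $e_1,e_2$ and biorthogonal functionals $e_1^*,e_2^*$ of norm $1$. Write $x_i=\langle e_i^*,x\rangle$. Put $\alpha=\varepsilon/3$ and

$$\gamma(s)=(\alpha/2)\log(1+s^2/\alpha^2),\qquad h(x)=x_2-\gamma(x_1).$$

Then $|\gamma'(s)|\le1/2$ and $|s\gamma'(s)|\le\alpha$. Let $\theta$ be a nondecreasing $C^\infty$ function, equal to $0$ on $]-\infty,0]$ and to $1$ on $[\alpha,+\infty[$. Put $f=\theta\circ h$.

To check the quasimonotonicity condition, it suffices to consider points $x,y$ at which $\nabla f$ is nonzero. At such points, $h$ takes values in $]0,\alpha[$ and $\nabla f$ is a positive multiple of $\nabla h$. The condition is symmetric in $x$ and $y$, so we may assume that $|y_1|\le|x_1|$. Then

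$$\begin{aligned}\langle\nabla h(x),y-x\rangle&=[h(y)-h(x)]+[\gamma(y_1)-\gamma(x_1)]-\gamma'(x_1)(y_1-x_1)\\&\le\alpha+0+2\alpha=\varepsilon .\end{aligned}$$

Since $\|\nabla h(x)\|\ge\langle\nabla h(x),e_2\rangle=1$, the condition holds.

Now put $H=\gamma(D/2)$ and $y_\pm=\pm(D/2)e_1+He_2$. Then $f(y_\pm)=0$, and the midpoint is $z=He_2$. Let $x\in S_1$ and $\rho=\|x-z\|$. Since $h(x)<\alpha$ and $|x_1|\le\rho$,

$$H-\rho\le x_2<\alpha+\gamma(x_1)\le\alpha+\rho/2 .$$

Hence $\rho>\frac23(H-\alpha)$. Finally, $H\ge\alpha\log(3D/(2\varepsilon))$ and $\log3>1$, so $H-\alpha\ge\alpha\log(D/(2\varepsilon))$. $\square$

If $\partial\subset\partial^{CR}$ or $\partial\subset\partial^{D+}$, then $\partial f(x)\subset\{\nabla f(x)\}$ for this function. So, for every such admissible subdifferential, in every Banach space of dimension at least $2$, and for all $D\ge4\varepsilon$, the best possible bound in Theorem 2.2 lies between

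$$\tfrac19\,\varepsilon\log(D/\varepsilon)\qquad\text{and}\qquad23\,\varepsilon\log(D/\varepsilon).$$

The last example of this section shows that, for $\varepsilon>0$, the implication (i) $\Rightarrow$ (ii) of Theorem 2.1 does not extend to $\partial^{CR}$. In the Euclidean plane, let $0<\varepsilon<1$ and

$$V=\{(s,\varepsilon|s|/2):|s|\le1\},\qquad y=(1,\varepsilon/2).$$

Let $f(y)=-1$, $f=0$ on $V\setminus\{y\}$, and $f=+\infty$ elsewhere. For $|s|,|s'|\le1$ and $t\in[0,1]$,

$$0\le(1-t)|s|+t|s'|-|(1-t)s+ts'|\le2t .$$

Hence $f$ is quasiconvex with tolerance $\varepsilon$. The Clarke tangent cone to $V$ at $0$ is $\{0\}$, so $\partial^{CR}f(0)=\mathbb R^2$. For $x^*=(1,0)$, we have $\langle x^*,y\rangle>\varepsilon\|x^*\|$, while $f(y)<f(0)$. Thus even $(Q^\varepsilon)$ fails.

## 4. Pseudoconvexity

We say that $f$ is *pseudoconvex with tolerance $\varepsilon$* if

$$x^*\in\partial f(x),\ \ \langle x^*,y-x\rangle\ge\varepsilon\|x^*\|\ \Longrightarrow\ f(x)\le f(y).$$

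For $\varepsilon=0$, this is the notion used in Ref. 1. Its relation with quasiconvexity is due to Crouzeix and Ferland (Ref. 17) for differentiable functions, and to Aussel (Ref. 1, Theorem 4.1) for l.s.c. radially continuous functions. The next theorem extends this relation without any loss in the tolerance.

**Theorem 4.1.** Let $\partial$ be admissible on the Banach space $X$, let $f$ be l.s.c. and radially continuous, and let $\varepsilon\ge0$. Consider the following assertions:

(i) $f$ is pseudoconvex with tolerance $\varepsilon$;

(ii) $f$ is quasiconvex with tolerance $\varepsilon$, and every $x$ with $0\in\partial f(x)$ is a global minimizer.

Then (i) $\Rightarrow$ (ii). In particular, (i) implies that $d_\mu\le\varepsilon$ on $\operatorname{conv}S_\mu$ for every $\mu$. Under (H$_\varepsilon$), the two assertions are equivalent.

**Proof.** (i) $\Rightarrow$ (ii). For $x^*=0$, the premise in the definition holds for every $y$. So critical points are global minimizers. Moreover, (i) implies $(Q^\varepsilon)$, and Proposition 2.1 shows that $f$ is quasiconvex with tolerance $\varepsilon$. The estimate on $\operatorname{conv}S_\mu$ follows from Theorem 2.1.

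(ii) $\Rightarrow$ (i). Under (H$_\varepsilon$), Theorem 2.1 gives $(Q_s^\varepsilon)$, and hence $(Q^\varepsilon)$. Let $x^*\in\partial f(x)$ satisfy $\langle x^*,y-x\rangle\ge\varepsilon\|x^*\|$. If $x^*=0$, then $f(x)\le f(y)$ by (ii). Otherwise, choose $v$ with $\langle x^*,v\rangle>0$. By $(Q^\varepsilon)$, we have $f(x)\le f(y+\tau v)$ for all $\tau>0$. Radial continuity gives $f(x)\le f(y)$. $\square$

The perturbation of $y$ in the second part is the argument of Ref. 1.

There is also a counterpart of the pseudomonotonicity criterion, which needs no radial continuity. We say that $\partial f$ is *pseudomonotone with tolerance $\varepsilon$* if, for all $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$,

$$\langle x^*,y-x\rangle>\varepsilon\|x^*\|\ \Longrightarrow\ \langle y^*,x-y\rangle<\varepsilon\|y^*\| .$$

**Proposition 4.1.** Let $\partial$ be admissible, let $f$ be l.s.c., and let $\partial f$ be pseudomonotone with tolerance $\varepsilon>0$. Then the estimate of Theorem 2.2 holds. Moreover, if $0\in\partial f(y)$, then $d_\mu(y)\le\varepsilon$ for every $\mu>\inf f$.

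**Proof.** The first assertion holds because $\partial f$ is quasimonotone with tolerance $\varepsilon$. Suppose that $0\in\partial f(y)$ and $d_\mu(y)>\varepsilon$. For small $\eta$, an $\eta$-contact $(x,n)$ at $y$ satisfies $\langle n,y-x\rangle>\varepsilon\ge\varepsilon\|n\|$. The hypothesis, applied with $y^*=0$, then gives $0<0$. $\square$

## 5. Final Remarks

(i) All the implications leading from subgradients to sublevel sets use only admissibility. Assumption (H$_\varepsilon$) enters only in the converses. By Proposition 1.1, the case $\varepsilon=0$ of Theorems 2.1 and 4.1 contains the theorems with the same numbers in Ref. 1, for each of the six subdifferentials named there. We do not claim that every operator satisfying the abstract axioms of Ref. 1 is admissible.

(ii) The proof of Theorem 2.2 works one level at a time. For a given $\mu$, it uses the quasimonotonicity condition only for pairs of points of $S_\mu$.

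(iii) The constant in Theorem 2.1 is exact. In Theorem 2.2, only the order of the bound is shown to be optimal, and we have not determined the best coefficient of $\varepsilon\log(D/\varepsilon)$.

## References

1. Aussel, D., *Subdifferential Properties of Quasiconvex and Pseudoconvex Functions: Unified Approach*, Journal of Optimization Theory and Applications, Vol. 97, pp. 29–45, 1998.
2. Aussel, D., Corvellec, J. N., and Lassonde, M., *Subdifferential Characterization of Quasiconvexity and Convexity*, Journal of Convex Analysis, Vol. 1, pp. 195–201, 1994.
3. Aussel, D., Corvellec, J. N., and Lassonde, M., *Mean-Value Property and Subdifferential Criteria for Lower Semicontinuous Functions*, Transactions of the American Mathematical Society, Vol. 347, pp. 4147–4161, 1995.
4. Luc, D. T., *Characterisations of Quasiconvex Functions*, Bulletin of the Australian Mathematical Society, Vol. 48, pp. 393–406, 1993.
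5. Penot, J. P., and Quang, P. H., *Generalized Convexity of Functions and Generalized Monotonicity of Set-Valued Maps*, Journal of Optimization Theory and Applications, Vol. 92, pp. 343–356, 1997.
6. Bui, H. T., Khanh, P. D., and Tran, T. T. T., *Characterizations of Nonsmooth Robustly Quasiconvex Functions*, arXiv:1804.06983, 2018.
7. Bao, N. X. D., and Nam, N. M., *First-Order Characterizations of Strong Quasiconvexity and a Quasimonotonicity Gap*, arXiv:2511.11384, 2025.
8. Jofré, A., Luc, D. T., and Théra, M., *ε-Subdifferential and ε-Monotonicity*, Nonlinear Analysis, Vol. 33, pp. 71–90, 1998.
9. Daniilidis, A., Jules, F., and Lassonde, M., *Subdifferential Characterization of Approximate Convexity: The Lower Semicontinuous Case*, Mathematical Programming, Vol. 116, pp. 115–127, 2009.
10. Dilworth, S. J., Howard, R., and Roberts, J. W., *On the Size of Approximately Convex Sets in Normed Spaces*, Studia Mathematica, Vol. 140, pp. 213–241, 2000.
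11. Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
12. Mordukhovich, B. S., *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.
13. Borwein, J. M., and Preiss, D., *A Smooth Variational Principle with Applications to Subdifferentiability and to Differentiability of Convex Functions*, Transactions of the American Mathematical Society, Vol. 303, pp. 517–527, 1987.
14. Borwein, J. M., and Zhu, Q. J., *Techniques of Variational Analysis*, Springer, New York, 2005.
15. Boucheron, S., Lugosi, G., and Massart, P., *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, Oxford, 2013.
16. Pisier, G., *Remarques sur un Résultat non Publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5, École Polytechnique, Palaiseau, 1981.
17. Crouzeix, J. P., and Ferland, J. A., *Criteria for Quasiconvexity and Pseudoconvexity: Relationships and Comparisons*, Mathematical Programming, Vol. 23, pp. 193–205, 1982.
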